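# On Asymptotically Optimal Sparse Structures for Identical Plants and Uncorrelated Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Gao and Teo (2018) judge a flexibility structure by its worst-case expected sales over all nonnegative demand distributions with given means and covariances. In small symmetric systems their heuristic returns the $k$-chain. We ask which structures are optimal for this criterion when the system is large.

We consider $n$ identical plants whose total capacity equals total mean demand. Demands are uncorrelated with a common coefficient of variation $v$. Mean demands are multiples of a fixed fraction of a plant's capacity, and each is a vanishing share of the total. As $n\to\infty$ through multiples of four and then $k\to\infty$, the smallest worst-case fraction of demand lost with $kn$ arcs is $(1+o(1))\,v^2/(ek)$. When each mean equals a plant's capacity, this is attained by grouping the products into families of four and assigning whole families to plants at random. The same expression bounds the loss of a suitable family design relative to full flexibility under any correlations.

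In the symmetric system, in the same limit, the two standard structures fall short. The $k$-chain loses $(1+o(1))\,v^2\ln^2k/(2\pi^2k)$. Every locally tree-like regular structure, including the random regular graph, is suboptimal by a constant factor when $v\le1.5$, and by a factor above $1.8$ when $v=0.4$.

*Key words:* Process Flexibility, Distributionally Robust Optimization, Product Families, Chaining, Expanders

## 1. Introduction

A firm that can afford only a few products per plant has two well-known pieces of advice to choose from. One is to chain: arrange plants and products in a circle and let each plant make $k$ consecutive products. The other is to disperse: spread the arcs as a random regular graph does, with almost no short cycles. The guarantees behind this advice rest mostly on demands being independent or bounded. Neither property can be read from a table of means and covariances.

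To see what such a table leaves open, take a system in which every plant has capacity one and every product has mean demand one. In 98% of the periods, each demand equals its mean. In the other 2%, each product independently has demand 9 with probability $1/9$, and demand 0 otherwise. The demands are uncorrelated, with coefficient of variation $0.4$. Yet in an unusual period, a plant that makes nine products has nothing to do with probability $(8/9)^9\approx0.35$. How those nine products were chosen makes no difference.

Yan, Gao and Teo (2018) protect against every distribution consistent with the first two moments. They express the worst-case performance of a given structure as a completely positive program, and delete arcs according to dual prices from its doubly nonnegative relaxation. In symmetric systems with up to 27 plants, this procedure returns the $k$-chains. As they note, it need not return an optimal structure. We ask what an optimal structure for their criterion looks like, and how much it loses.

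Our contributions concern large systems with identical plants, total capacity equal to total mean demand, and a large number $k$ of arcs per plant.

First, for uncorrelated demands with a common coefficient of variation $v$, no structure loses less than $v^2/(ek)$ of demand in the worst case. The example above is the obstruction.

Second, this bound is asymptotically attained, under mild conditions on the means given in Corollary 1. The design bundles products into small families, and a plant makes either all of a family or none of it. In the symmetric system, families of four are enough. The proof rests on an inequality that holds for every demand realization, so it also bounds the loss relative to full flexibility under arbitrary correlations.

Third, in the symmetric system we find the exact leading term of the loss of the $k$-chain, and we bound the loss of all locally tree-like regular structures from below. Table 1 collects the results. Short cycles, which dispersion tries to avoid, are useful here.

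**Table 1.** Worst-case fraction of demand lost in the symmetric system with uncorrelated demands ($v$ fixed, $n\to\infty$, then $k\to\infty$; factors $1+o(1)$ omitted)

| Structure with $kn$ arcs | Loss |
|---|---|
| Any structure | at least $v^2/(ek)\approx0.368\,v^2/k$ |
| Families of four | $v^2/(ek)$ |
| Locally tree-like and regular | at least $\frac{64}{9\pi^2}\ln(1+v^2)/k\approx0.72\ln(1+v^2)/k$ |
| $k$-chain | $v^2\ln^2k/(2\pi^2k)$ |

Section 2 discusses earlier work. Section 3 sets up the model and solves the design problem asymptotically. Section 4 treats chains and tree-like structures, and Section 5 concludes. The proofs are in Appendix A.

## 2. Literature Review

**(1) Chains and Expanders**

Jordan and Graves (1995) introduced chaining, and Chou et al. (2010) and Simchi-Levi and Wei (2012) developed its theory. Chou et al. (2011) used expanders to obtain guarantees for bounded demands. For independent bounded demands, Chen et al. (2015, 2019) showed that a loss of $\epsilon$ can be reached with $O(\ln(1/\epsilon))$ arcs per node.

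The sharpest result of this kind that we know is due to Li et al. (2026). They prove that random regular graphs attain the optimal degree, including its leading constant, over all demands below a fixed upper bound, even correlated ones. We determine the leading constant when moments are given in place of an upper bound, and the optimal structure changes. Our lower bound adapts the isolated-plant argument used in these papers.

The closest precedent for our design is the expanded modular architecture of Tsitsiklis and Xu (2017), in which clusters of queues and clusters of servers are joined by an expander to control delay. We cluster only the products, and the clusters have constant size.

**(2) Distributionally Robust Analysis**

Mean-variance analysis of a single product goes back to Scarf (1958). Wang and Zhang (2015) bounded the performance of the $k$-chain from the mean and variance of independent, identically distributed demands, and obtained a loss of order $1/k$. Bidkhori et al. (2016) used partial expectations in place of variances.

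Natarajan et al. (2011) and Yan et al. (2018) drop independence and work with the full covariance matrix. Their conic programs evaluate a given structure numerically. We are not aware of an earlier determination of the optimal loss, or of the loss of the $k$-chain, in that model.

**(3) Orthogonal Series and Graph Spectra**

The squared logarithm in our result on chains has the same origin as the one in the maximal inequality of Rademacher (1922) and Menchoff (1923). Our worst-case demands are built in the spirit of the classical Hilbert-matrix examples for that inequality. The accompanying factor $1/\pi$ is familiar from triangular truncation (Mathias 1993). Here the demands must also be nonnegative, and the maximum runs over unions of arbitrarily many intervals.

The constant in our bound for tree-like structures is the square of $8/(3\pi)$, the normalized energy of a random regular graph of large degree (Nikiforov 2016).

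## 3. A Moment Model of Process Flexibility and Its Optimal Design

There are $n$ plants, each of capacity one, and $m$ products. A *structure* $G$ is a set of plant-product arcs. For a set $B$ of products, let $N(B)$ be the set of plants adjacent to $B$, and write $\mathbf d(B)=\sum_{j\in B}d_j$. Given demands $\mathbf d\in\mathbb R^m_+$, the sales $Z_G(\mathbf d)$ are the value of a maximum flow from plants to products. By the max-flow min-cut theorem, the lost sales are

$$\sum_j d_j-Z_G(\mathbf d)=\max_{B}\big\{\mathbf d(B)-|N(B)|\big\}.\tag{1}$$

Under full flexibility, the sales are $Z_{\rm full}(\mathbf d)=\min\{n,\sum_jd_j\}$.

The mean demands $\mu_j>0$ satisfy $\sum_j\mu_j=n$. The covariance matrix is $\Sigma$, with diagonal entries $\sigma_j^2$. Let $\mathcal P(\boldsymbol\mu,\Sigma)$, assumed nonempty, be the set of distributions on $\mathbb R^m_+$ with these moments. The *worst-case loss* of $G$ is

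$$L(G)=1-\frac1n\inf_{\mathcal P(\boldsymbol\mu,\Sigma)}\mathbf E[Z_G(\mathbf d)]=\frac1n\sup_{\mathcal P(\boldsymbol\mu,\Sigma)}\mathbf E\Big[\sum_jd_j-Z_G(\mathbf d)\Big].\tag{2}$$

This is the criterion of Yan et al. (2018, Section 4.2), expressed as a fraction of total mean demand.

The demands have *common coefficient of variation* $v>0$ if $\sigma_j=v\mu_j$ for all $j$. The system is *symmetric* if $m=n$, all $\mu_j=1$ and all $\sigma_j=v$.

### 3.1. A Lower Bound for Every Structure

**Theorem 1.** *Suppose that the demands are uncorrelated with common coefficient of variation $v$, and let $k\ge1+v^2$. Every structure with at most $kn$ arcs satisfies*

$$L(G)\ge\frac{v^2}{k}\Big(1-\frac1k\Big)^{k-1}\ge\frac{v^2}{ek}.$$

The proof uses the distribution from the introduction, with 9 replaced by $k$. It works for all structures at once.

### 3.2. Family Designs

We next look for a structure against which no other distribution does much more harm. Consider $M$ aggregate products, called *families*, and $n=4M$ plants.

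**Proposition 1.** *There are absolute constants $C$ and $\ell_0$ with the following property. For all integers $\ell\ge\ell_0$ and $M\ge1$, there is a structure $H$ on $n=4M$ plants and $M$ families, with at most $\ell$ arcs at each plant, such that every $\mathbf y\in\mathbb R^M_+$ with total $Y$ satisfies*

$$\min\{n,Y\}-Z_H(\mathbf y)\le\frac{1+C\sqrt{\ln\ell/\ell}}{4e\ell}\sum_{F=1}^M\Big(y_F-\frac YM\Big)^2.\tag{3}$$

The right side of (3) is quadratic in the demands, so its expectation is fixed by the first two moments. When $M>\ell$, the random graph in Table 2 has the required property with probability tending to one as $\ell\to\infty$. When $M\le\ell$, we take $H$ to be complete.

To accommodate unequal means, suppose that there is a positive integer $\kappa$ such that every $\kappa\mu_j$ is an integer. The symmetric system has $\kappa=1$. The ratios of mean demand to capacity in the two unbalanced examples of Yan et al. (2018) correspond to $\kappa=2$ and $\kappa=3$.

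**Table 2.** The family design, for $n$ divisible by four

| | |
|---|---|
| Step 1. | Cut product $j$ into $\kappa\mu_j$ *pieces*, each carrying an equal share of its demand. |
| Step 2. | Partition the pieces into $M=n/4$ families of $4\kappa$ pieces. Choose the partition so that $\mathbf E\sum_F(y_F-Y/M)^2$ is at most its average over all such partitions, where $y_F$ is the demand of family $F$. |
| Step 3. | Give each plant $\ell=\lfloor k/(4\kappa)\rfloor$ slots. Distribute the slots uniformly at random among the families, $4\ell$ to each. |
| Step 4. | Connect each plant to every product that has a piece in a family owning one of the plant's slots. |

The expectation in Step 2 depends only on $(\boldsymbol\mu,\Sigma)$. In the symmetric system with uncorrelated demands, any grouping into fours will do.

**Theorem 2.** *Suppose that $n$ is divisible by four, every $\kappa\mu_j$ is an integer, and $\ell=\lfloor k/(4\kappa)\rfloor\ge\ell_0$. For any covariance matrix $\Sigma$, there is a family design $G$ with at most $k$ arcs at each plant such that every distribution in $\mathcal P(\boldsymbol\mu,\Sigma)$ satisfies*

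$$\mathbf E\big[Z_{\rm full}(\mathbf d)-Z_G(\mathbf d)\big]\le\frac{1+O(\sqrt{\ln\ell/\ell})}{ek}\sum_{j}\frac{\sigma_j^2}{\mu_j}.$$

*The implied constant is absolute.*

With a common coefficient of variation, the sum equals $v^2n$. The two theorems therefore meet.

**Corollary 1.** *Fix $v$ and $\kappa$. Consider systems with $n\to\infty$ through multiples of four, in which the demands are uncorrelated with common coefficient of variation $v$, every $\kappa\mu_j$ is an integer, and $\max_j\mu_j=o(n)$. Let $L_n^*(k)$ be the smallest worst-case loss of a structure with at most $kn$ arcs. For all large $k$,*

$$\frac{v^2}{ek}\le\liminf_{n}L_n^*(k)\le\limsup_{n}L_n^*(k)\le\Big(1+O\big(\sqrt{\ln k/k}\big)\Big)\frac{v^2}{ek},$$

*and family designs attain the upper bound.*

**Remark.** An informal calculation explains the size of the families. Suppose that the symmetric system uses families of $s$ products. Removing all demand from one plant moves $k/s$ family totals by $s$ each, a squared deviation of $ks$. The expected squared deviation of the family totals is $v^2n$ whatever $s$ is. Attacks on individual plants should therefore produce a loss of about $v^2/(sk)$ at most, which is below the unavoidable $v^2/(ek)$ once $s>e$. Our proof must handle all sets of plants, and its estimates need $s>4e/3\approx3.62$.

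Knowing that the demands are independent would help only a little.

**Proposition 2.** *In the symmetric system, let $k\ge1+v^2/2$. There are independent, identically distributed demands under which every structure with at most $kn$ arcs loses an expected fraction of at least $(k-1)v^2/(4(k-1)^2+v^2)$ of demand.*

For large symmetric systems and large $k$, an assumption of independence can thus lower the optimal worst-case loss by a factor of at most $4/e+o(1)\approx1.47$.

## 4. Applications to the Classical Structures

Throughout this section, the system is symmetric and the demands are uncorrelated.

### 4.1. The $k$-Chain

In the $k$-chain $\mathcal C_{n,k}$, plant $i$ makes products $i,\dots,i+k-1$ modulo $n$.

**Theorem 3.** *Let $k\ge2$ and $\Lambda=(k-1)/v^2$. As $\Lambda\to\infty$, uniformly in $k$ and $v$, both $\liminf_nL(\mathcal C_{n,k})$ and $\limsup_nL(\mathcal C_{n,k})$ equal*

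$$(1+o(1))\,\frac{\ln^2\Lambda}{2\pi^2\Lambda}.$$

For fixed $v$ and large $k$, the chain loses about $(e/2\pi^2)\ln^2k$ times as much as the family design. The theorem also covers the 2-chain as $v\to0$. The bound of order $1/k$ that holds under independence is thus false when the demands are only uncorrelated.

A chain is vulnerable because an interval of products, however long, has access to only $k-1$ units of spare capacity. Uncorrelated demands can push the total of a random interval upward at about $\ln\Lambda$ length scales together. We construct such demands from a two-state Markov chain. The matching upper bound comes from a circulant quadratic function that dominates the lost sales.

### 4.2. Locally Tree-Like Structures

Fix $k$. A sequence $G_n$ of $k$-regular structures is *locally tree-like* if, for each fixed length, $G_n$ has $o(n)$ cycles of that length. Examples are structures whose girth tends to infinity and, with probability tending to one, uniformly random $k$-regular structures (McKay et al. 2004).

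**Theorem 4.** *Fix $v$. Every locally tree-like sequence of $k$-regular structures satisfies*

$$\liminf_nL(G_n)\ge\Big(\frac{64}{9\pi^2}-o(1)\Big)\frac{\ln(1+v^2)}{k},$$

*where the $o(1)$ term tends to zero as $k\to\infty$ and does not depend on the sequence.*

Dividing by the optimum in Corollary 1 gives the factor

$$\frac{64e}{9\pi^2}\cdot\frac{\ln(1+v^2)}{v^2}.$$

It tends to about $1.96$ as $v\to0$, exceeds $1.81$ at the value $v=0.4$ used by Yan et al. (2018), and exceeds one for all $v\le1.5$.

The proof selects plants at random and removes all their demand. It then adjusts the demands of more distant products so that no correlation remains.

## 5. Concluding Remark

For identical plants and uncorrelated demands with a common coefficient of variation, we have solved the design problem of Yan et al. (2018) to leading order, under the conditions of Corollary 1. An optimal design first pools products in small groups and then disperses the groups. In the symmetric system, chaining alone costs a squared logarithm, and dispersion alone costs at least a constant factor when $v\le1.5$.

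The comparisons are asymptotic, and the constants in Proposition 1 are large. They do not identify the best structure with two or three arcs per plant, and they are consistent with the good performance of chains in small systems. We do not know whether families of three suffice. The sharp constant for unequal capacities, or for unequal coefficients of variation, also remains open.

## Appendix A: Proofs

Call a plant *idle* if all of its products have zero demand. Sales are at most $n$ minus the number of idle plants. By (2), every distribution in $\mathcal P(\boldsymbol\mu,\Sigma)$ therefore gives

$$L(G)\ge\frac1n\,\mathbf E[\text{number of idle plants}].\tag{4}$$

**Proof of Theorem 1.** Let $q=v^2/(k-1)\le1$. With probability $1-q$, set $\mathbf d=\boldsymbol\mu$. Otherwise, independently for each $j$, set $d_j=k\mu_j$ with probability $1/k$ and $d_j=0$ with probability $1-1/k$.

In both cases the conditional mean is $\boldsymbol\mu$ and the coordinates are conditionally independent. The demands are therefore uncorrelated, with variances $q(k-1)\mu_j^2=v^2\mu_j^2$.

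A plant of degree $k_i$ is idle with probability at least $q(1-1/k)^{k_i}$. The average degree is at most $k$, so (4) and Jensen's inequality give

$$L(G)\ge q\Big(1-\frac1k\Big)^k=\frac{v^2}k\Big(1-\frac1k\Big)^{k-1}.$$

Finally, $(1-1/k)^{k-1}\ge1/e$. Q.E.D.

To prove Proposition 1, we first record the expansion of the random graph in Step 3. For a set $\Gamma$ of families, let $\gamma=|\Gamma|/M$ and $\beta=\gamma\ell$. Let $u$ be the fraction of plants with no neighbor in $\Gamma$.

**Lemma 1.** *Let $M>\ell$ and $n=4M$. There is $\varepsilon=O(\sqrt{\ln\ell/\ell})$ such that, with probability tending to one as $\ell\to\infty$, uniformly in $M$, every $\Gamma$ with $0<\gamma<1$ satisfies*

$$1-u\ge0.69\,\beta\quad\text{if }\beta\le3/4,\tag{5}$$

$$u\le(1+\varepsilon)\frac{1-\gamma}{e\beta}\quad\text{if }\beta>3/4.\tag{6}$$

*Proof.* Let $t=|\Gamma|$. The slots owned by $\Gamma$ form a uniformly random subset, of size $4\ell t=\beta n$, of the $n\ell$ slots. Put $p=(1-\gamma)^\ell$. Since slots are sampled without replacement, any $a$ given plants all avoid $\Gamma$ with probability at most $p^a$.

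Let $X_i$ indicate that plant $i$ avoids $\Gamma$. For $\lambda\ge0$, expanding the product gives

$$\mathbf E\,e^{\lambda nu}=\mathbf E\prod_i\big(1+(e^\lambda-1)X_i\big)\le\big(1+(e^\lambda-1)p\big)^n.$$

The usual binomial tail bounds therefore apply (Hoeffding 1963; Panconesi and Srinivasan 1997):

$$\Pr(u\ge p+\eta)\le e^{-2\eta^2n}\quad(\eta>0),\qquad\Pr(u\ge\theta)\le(ep/\theta)^{\theta n}\quad(\theta>p).\tag{7}$$

Write $\mathcal H(\gamma)=-\gamma\ln\gamma-(1-\gamma)\ln(1-\gamma)$. We take $\ell$ large and distinguish three ranges.

*(1) $\beta\le1/100$.* Reveal the slots of $\Gamma$ one at a time. After $i$ slots, the next one belongs to a plant already met with probability at most

$$\frac{i(\ell-1)}{n\ell-i}\le\frac in\le\beta.$$

So the probability of at least $\ell t$ repetitions is at most $\binom{4\ell t}{\ell t}\beta^{\ell t}\le(16\beta)^{\ell t}$. With fewer repetitions, $1-u\ge3\beta/4$ and (5) holds.

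There are at most $(eM/t)^t=(e\ell/\beta)^t$ sets of size $t$. The total failure probability in this range is at most

$$\sum_{t\ge1}\big(16e\ell\cdot0.16^{\,\ell-1}\big)^t=o(1).$$

*(2) $1/100<\beta\le1000$.* Put $\gamma_0=1000/\ell$ and $\eta=\sqrt{\gamma_0\ln\ell}$. There are at most $e^{M\mathcal H(\gamma_0)}\le e^{M\eta^2}$ sets in this range. By (7), all of them satisfy $u\le e^{-\beta}+\eta$, except with probability at most $e^{-7M\eta^2}=o(1)$.

For $\beta\le3/4$ we have $1-e^{-\beta}\ge0.7\beta$, so (5) follows once $\eta\le10^{-4}$. For $\beta>3/4$, use $e^{-\beta}\le1/(e\beta)$. This gives (6) with

$$1+\varepsilon=\frac{1+1000e\eta}{1-\gamma_0}.$$

*(3) $\beta>1000$.* Put $\delta=1-\gamma$, $x=\ln(1/\delta)\ge\gamma$ and $\theta=\delta/(e\beta)$. We have $2+\ln\beta\le0.01\beta\le0.01\ell x$. Hence, for $\ell\ge100$,

$$\ln\frac{\theta}{ep}=(\ell-1)x-2-\ln\beta\ge0.98\,\ell x.$$

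By (7) and $n=4M$,

$$\Pr(u\ge\theta)\le\exp\Big(-0.98\cdot\frac4e\cdot\frac{M\delta x}{\gamma}\Big)\le\exp\Big(-1.44\,\frac{M\delta x}\gamma\Big).$$

To count the sets, we need the inequality $(1-e^{-x})(1+x)\le4x/3$. It is equivalent to $3+3x-(3-x)e^x\ge0$. This expression vanishes at zero and has derivative $3-(2-x)e^x\ge3-e>0$, so the inequality holds. Together with $\gamma=1-e^{-x}$ and $\gamma\ln(1/\gamma)\le\delta$, it gives

$$\mathcal H(\gamma)\le\delta(1+x)\le\frac43\cdot\frac{\delta x}\gamma.$$

Let $t'=M\delta$. There are at most $e^{M\mathcal H(\gamma)}$ sets whose complement has size $t'$. The probability that one of them violates (6) is therefore at most $\exp(-0.1\,t'x/\gamma)$.

For $t'\le\sqrt M$ we have $x/\gamma\ge\frac12\ln M$, and for all $t'$ we have $x/\gamma\ge1$. The total failure probability in this range is at most

$$\sum_{t'\ge1}M^{-t'/20}+\sum_{t'>\sqrt M}e^{-t'/10}=o(1),$$

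because $M>\ell$. Q.E.D.

**Proof of Proposition 1.** If $M\le\ell$, take $H$ complete, so that the left side of (3) is zero. Otherwise take $H$ as in Lemma 1, with $\ell\ge100$ large enough that $\varepsilon\le0.01$.

It suffices to treat $Y=n$. If $Y>n$, multiply $\mathbf y$ by $n/Y$. This does not decrease the left side of (3) and does not increase the right side. If $Y<n$, add $(n-Y)/M$ to every coordinate. The right side is unchanged. The left side does not decrease, because $Z_H$ rises by at most $n-Y$.

Now let $Y=n$, and write the left side as $rn$. We may assume $r>0$. By (1), there is a set $\Gamma$ with

$$\mathbf y(\Gamma)=n(1-u+r).$$

This set is neither empty nor the set of all families, since both of those give value zero in (1). Nonnegativity gives $\mathbf y(\Gamma)\le n$, and hence $r\le u$.

Put $a=1-\gamma-u$. The total on $\Gamma$ exceeds $4|\Gamma|=\gamma n$ by $n(a+r)$, and the total on the complement falls short of $(1-\gamma)n$ by the same amount. Applying the Cauchy–Schwarz inequality to both parts,

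$$\sum_F(y_F-4)^2\ge\frac{n^2(a+r)^2}{M\gamma(1-\gamma)}=\frac{4n(a+r)^2}{\gamma(1-\gamma)}.$$

It remains to show that $a>0$ and

$$\frac{\gamma(1-\gamma)\,r}{(a+r)^2}\le\frac{1+\varepsilon}{e\ell}.\tag{8}$$

*(1) $\beta\le3/4$.* By (5), $a\ge(0.69-1/\ell)\beta\ge0.68\beta>e\beta/4$. Since $(a+r)^2\ge4ar$, the left side of (8) is at most $\gamma/(4a)\le1/(e\ell)$.

*(2) $\beta>3/4$.* Since $1.01\cdot4/(3e)<1/2$, inequality (6) gives $u<(1-\gamma)/2$, that is, $u<a$. The function $r\mapsto r/(a+r)^2$ increases on $[0,a]$, and $r\le u$. The left side of (8) is therefore at most its value at $r=u$, which is $\gamma u/(1-\gamma)$. By (6), this is at most $(1+\varepsilon)/(e\ell)$. Q.E.D.

**Proof of Theorem 2.** Use the family design with the graph $H$ of Proposition 1. Each plant has at most $4\kappa\ell\le k$ arcs. Any flow that $H$ sends to a family can be divided among the pieces of that family without exceeding their demands. Hence $Z_G(\mathbf d)\ge Z_H(\mathbf y)$. Also $Z_{\rm full}(\mathbf d)=\min\{n,Y\}$.

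Let $z_1,\dots,z_P$ be the demands of the $P=\kappa n$ pieces, each of which has mean $1/\kappa$. Let $w_a=z_a-Y/P$, so that $\sum_aw_a=0$. In a uniformly random partition, two given pieces share a family with probability $(4\kappa-1)/(P-1)$. For a fixed realization, the average of $\sum_F(y_F-Y/M)^2$ over all partitions is thus

$$\sum_aw_a^2+\frac{4\kappa-1}{P-1}\sum_{a\ne b}w_aw_b=\Big(1-\frac{4\kappa-1}{P-1}\Big)\sum_aw_a^2\le\sum_a\Big(z_a-\frac1\kappa\Big)^2.$$

The expectation of the last sum is

$$\sum_j\kappa\mu_j\,\frac{\sigma_j^2}{(\kappa\mu_j)^2}=\frac1\kappa\sum_j\frac{\sigma_j^2}{\mu_j}.$$

The partition chosen in Step 2 therefore has $\mathbf E\sum_F(y_F-Y/M)^2\le\kappa^{-1}\sum_j\sigma_j^2/\mu_j$ under every distribution in $\mathcal P(\boldsymbol\mu,\Sigma)$. Take expectations in (3), and use $k\le4\kappa\ell(1+1/\ell)$. Q.E.D.

**Proof of Corollary 1.** The lower bound is Theorem 1. For the upper bound, the expected lost sales under full flexibility are

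$$\mathbf E(Y-n)^+=\tfrac12\mathbf E|Y-n|\le\frac v2\Big(\sum_j\mu_j^2\Big)^{1/2}\le\frac v2\Big(n\max_j\mu_j\Big)^{1/2}=o(n).$$

Add the bound of Theorem 2 and divide by $n$. Q.E.D.

**Proof of Proposition 2.** We use Scarf's two-point distribution. Put $b=k-1$ and $q=v^2/(4b^2+v^2)$. Independently for each $j$, let $d_j=1+2b$ with probability $q$, and $d_j=1-v^2/(2b)\ge0$ otherwise. The mean is one and the variance is $v^2$.

A product of degree $k_j$ loses at least $(d_j-k_j)^+$. The expected total loss is thus at least $q\sum_j(1+2b-k_j)\ge nqb$. Q.E.D.

**Proof of Theorem 3.** Put $b=k-1$, $R=\ln\Lambda$ and $\xi_j=d_j-1$. All $o(1)$ terms refer to $\Lambda\to\infty$ and are uniform in $k$.

*(1) Upper bound.* Since demands are nonnegative, a maximizer $B$ in (1) may be assumed to contain every product whose plants all lie in $N(B)$. Either $B$ is the whole cycle, in which case we put $r=0$, or $B$ is a union of $r\ge0$ intervals whose neighborhoods are disjoint. In both cases the lost sales are $\boldsymbol\xi(B)-rb$.

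Put $h=\lceil b/R\rceil$ and $b'=b-2(h-1)\ge b(1-2/R)$. Divide the cycle into $N=\lceil n/h\rceil$ consecutive blocks of size at most $h$. Let $\eta_a$ be the sum of the $\xi_j$ in block $a$. The $\eta_a$ have mean zero, are uncorrelated, and have variances at most $hv^2$.

Let $\mathbf x\in\{0,1\}^N$ indicate the blocks that meet $B$. Write $V(\mathbf x)=\sum_a|x_{a+1}-x_a|$, with indices modulo $N$, so that $V(\mathbf x)\le2r$. Enlarging $B$ to these blocks adds at most $2(h-1)r$ products, each with $\xi_j\ge-1$. The lost sales are therefore at most

$$\boldsymbol\eta^{\mathsf T}\mathbf x-\tfrac12b'V(\mathbf x).\tag{9}$$

Put $T=\lceil\Lambda b/h\rceil$. Since $1\le b/h\le R$, we have $\ln T=(1+o(1))R$. Define a positive definite circulant matrix $K$ by

$$\mathbf z^{\mathsf T}K\mathbf z=\sum_a\sum_{s=1}^T\frac{(z_{a+s}-z_a)^2}{\pi s^2}+\frac2T\sum_az_a^2.$$

For binary $\mathbf x$ we have $\sum_a(x_{a+s}-x_a)^2\le sV(\mathbf x)$. With $S=\sum_{s\le T}1/s$, it follows that

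$$\mathbf x^{\mathsf T}K\mathbf x\le\frac S\pi V(\mathbf x)+\frac{2N}T.$$

Set $\alpha=\pi b'/(2S)$. The inequality $\boldsymbol\eta^{\mathsf T}\mathbf x\le\alpha\,\mathbf x^{\mathsf T}K\mathbf x+\boldsymbol\eta^{\mathsf T}K^{-1}\boldsymbol\eta/(4\alpha)$ shows that (9) is at most

$$\frac{\boldsymbol\eta^{\mathsf T}K^{-1}\boldsymbol\eta}{4\alpha}+\frac{2\alpha N}T.$$

Its expectation is at most $hv^2\operatorname{tr}(K^{-1})/(4\alpha)+2\alpha N/T$.

The eigenvalues of $K$ are the values, at $N$ equally spaced frequencies, of

$$\widehat K(\omega)=\sum_{s=1}^T\frac{2(1-\cos s\omega)}{\pi s^2}+\frac2T\ge|\omega|-\frac{\omega^2}{2\pi}+\frac1{2T},\qquad|\omega|\le\pi.$$

The inequality holds because the full series sums to $|\omega|-\omega^2/(2\pi)$ and its tail is at most $4/(\pi T)$. Consequently

$$\lim_{N\to\infty}\frac{\operatorname{tr}(K^{-1})}N=\frac1\pi\int_0^\pi\frac{d\omega}{\widehat K(\omega)}\le\frac{\ln T+O(1)}\pi.$$

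Dividing by $n$ and using $Th\ge\Lambda b$, we obtain

$$\limsup_nL(\mathcal C_{n,k})\le\frac{v^2S\,(\ln T+O(1))}{2\pi^2b'}+\frac{\pi}{\Lambda S}=(1+o(1))\frac{R^2}{2\pi^2\Lambda}.$$

*(2) Lower bound.* Put $\epsilon=1/\Lambda$, $\lambda=2\epsilon R^2/\pi^2$ and $\theta=1-\lambda$. Let $(x_a)_{a\in\mathbb Z}$ be a stationary Markov chain on $\{0,1\}$ that changes state with probability $\lambda/2$ at each step. Its covariance at lag $s$ is $\theta^{|s|}/4$. Its spectral density, with respect to $d\omega/2\pi$ on $[-\pi,\pi]$, is

$$f_x(\omega)=\frac{1-\theta^2}{4\big(\lambda^2+4\theta\sin^2(\omega/2)\big)}.$$

The weights $w_s=4/(\pi(4s^2-1))$ satisfy $\sum_{s\ge1}w_s=2/\pi$ and $\sum_{s\ge1}2w_s(1-\cos s\omega)=2|\sin(\omega/2)|$. Put $A=\pi\sqrt\theta/R$, and define

$$\eta_a=A\sum_{s\ge1}w_s\,(2x_a-x_{a+s}-x_{a-s}).$$

Then $\mathbf E\eta_a=0$ and $|\eta_a|\le4/R$. The spectral density of $(\eta_a)$ is

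$$f_\eta(\omega)=4A^2\sin^2(\omega/2)f_x(\omega)\le\frac{A^2\lambda}{2\theta}=\epsilon.$$

We now remove the correlations. Let $\epsilon_0\le\epsilon$ be the total mass of the measure $(\epsilon-f_\eta(\omega))\,d\omega/2\pi$. Draw $\omega$ from this measure after normalization, and draw $\phi$ uniformly from $[0,2\pi]$, independently of each other and of the chain. Set

$$y_a=1+\eta_a+\sqrt{2\epsilon_0}\cos(a\omega+\phi).$$

The last term has spectral density $\epsilon-f_\eta$. The $y_a$ are therefore uncorrelated, with mean one and variance $\epsilon$. For large $\Lambda$ they are nonnegative.

Use $w_s\ge1/(\pi s^2)$ and $1-\theta^s\ge s\lambda-s^2\lambda^2/2$, and keep only the terms with $s\le1/\lambda$. This gives

$$\mathbf E[x_a(y_a-1)]=\frac A2\sum_{s\ge1}w_s(1-\theta^s)\ge\frac{A\lambda}{2\pi}\Big(\ln\frac1\lambda-\frac12\Big)=(1-o(1))\frac\lambda2.\tag{10}$$

Next we convert the $y_a$ into demands. Take $N=\lfloor n/b\rfloor$ consecutive blocks of $b$ products, and give block $a$ total demand $by_a$. Independently for each block, with probability $q=\epsilon/(1+\epsilon)$, assign the whole total to a uniformly chosen product of the block. Otherwise divide it equally. Give the leftover products independent nonnegative demands with mean one and variance $v^2$.

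Every demand has mean one, and demands in different blocks are uncorrelated. For distinct products $j,j'$ in the same block,

$$\mathbf E[d_jd_{j'}]=(1-q)(1+\epsilon)=1,\qquad\mathbf E[d_j^2]=(1-q+qb)(1+\epsilon)=1+b\epsilon=1+v^2.$$

The distribution thus has exactly the required moments.

Let $B$ be the union of the blocks with $x_a=1$. If these blocks form $r$ runs, then $|N(B)|\le|B|+br$. Moreover, $\mathbf E[r]\le1+N\lambda/4$. By (1) and (10),

$$\liminf_nL(\mathcal C_{n,k})\ge(1-o(1))\frac\lambda2-\frac\lambda4=(1-o(1))\frac{R^2}{2\pi^2\Lambda}.$$

Q.E.D.

The proof of Theorem 4 uses the following way to make plants idle without creating correlations. Here $\|\cdot\|$ is the operator norm.

**Lemma 2.** *In the symmetric system with uncorrelated demands, let $I$ be a set of plants. Let $W$ be a matrix with rows indexed by $I$ and columns indexed by the products. Suppose that $|W_{ij}|\le1$ for all entries, $W_{ij}=1$ on arcs of $G$, and $\|W\|^2\le\rho$. If $0<t\le1/2$ and*

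$$t\rho+t^3\rho^2\le\ln(1+v^2),$$

*then $L(G)\ge\dfrac{|I|}n\cdot\dfrac t{1+t}$.*

*Proof.* Let $\tau_i$, $i\in I$, be independent Bernoulli variables with mean $q=t/(1+t)$. Put

$$d'_j=\prod_{i\in I}\Big(1-W_{ij}\frac{\tau_i-q}{1-q}\Big).$$

Each factor equals $1-W_{ij}$ or $1+tW_{ij}$, so $d'_j\ge0$. If $\tau_i=1$, then $d'_j=0$ for every product $j$ of plant $i$. By independence, $\mathbf E[d'_j]=1$ and $\mathbf E[d'_jd'_{j'}]=e^{\Psi_{jj'}}$, where

$$\Psi_{jj'}=\sum_{i\in I}\ln(1+tW_{ij}W_{ij'}).$$

Writing $W^{\circ s}$ for the entrywise power, we have

$$\Psi=\sum_{s\ge1}\frac{(-1)^{s-1}t^s}s\,(W^{\circ s})^{\mathsf T}W^{\circ s}.$$

Every row and column of $W$ has squared length at most $\rho$. For $s\ge2$, the absolute row and column sums of $W^{\circ s}$ are therefore at most $\rho$, and so $\|W^{\circ s}\|\le\rho$. The terms with even $s$ are negative semidefinite. The largest eigenvalue of $\Psi$ is thus at most

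$$t\rho+\rho^2\sum_{s\ge3}\frac{t^s}s\le t\rho+t^3\rho^2\le\ln(1+v^2).$$

It follows that there is a centered Gaussian vector $\mathbf g$, independent of the $\tau_i$, with covariance $\ln(1+v^2)\,\mathrm{Id}-\Psi$. Set

$$d_j=d'_j\exp\big(g_j-\tfrac12\operatorname{Var}g_j\big).$$

Then $\mathbf E[d_j]=1$. Also, $\mathbf E[d_jd_{j'}]$ equals $1+v^2$ if $j=j'$ and equals one otherwise. Every plant with $\tau_i=1$ is idle, and (4) completes the proof. Q.E.D.

**Proof of Theorem 4.** Let $\nu_k$ be the spectral measure, at a vertex, of the adjacency operator of the infinite $k$-regular tree divided by $\sqrt k$. This measure is supported on $[-2,2]$. As $k\to\infty$, it converges weakly to the semicircle law $\nu$, which has density $\sqrt{4-x^2}/(2\pi)$ (Kesten 1959; McKay 1981). Note that $\int|x|\,d\nu=8/(3\pi)$.

Fix a small $\delta>0$. By polynomial approximation, there is an odd polynomial $p$ with $|p|\le1$ on $[-2,2]$ and

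$$J:=\int xp(x)\,d\nu\ge\frac8{3\pi}-\delta.$$

Apply $p$ to the scaled adjacency operator of the tree. The entry between two vertices depends only on their distance $r$, and we call it $c_r$. Summing over the $k$ neighbors of a vertex gives

$$\sqrt k\,c_1=\int xp(x)\,d\nu_k=J+o(1)\qquad(k\to\infty).$$

Each row has squared length $\int p^2\,d\nu_k\le1$, and $k(k-1)^{r-1}$ vertices lie at distance $r$. Hence $|c_r|\le1/(\sqrt k\,(k-1))$ for $r\ge3$.

Let $f$ agree with $p$ on $[-2,2]$, and extend it continuously by constants outside this interval, so that $|f|\le1$. Let $A$ be the $2n\times2n$ adjacency matrix of $G_n$ divided by $\sqrt k$. Its spectrum lies in $[-\sqrt k,\sqrt k]$.

Fix $k$, and let $g\ge\deg p$ be an integer. Let $I$ be the set of plants whose ball of radius $g$ induces a tree. For any fixed $g$, we have $|I|=n-o(n)$. For $i\in I$, row $i$ of $p(A)$ is the same as on the tree. Also, the spectral measure $\nu^{(i)}$ of $A$ at $i$ has the same first $g$ moments as $\nu_k$.

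The continuous function $(f-p)^2$ vanishes on the support of $\nu_k$. Approximating it uniformly by a polynomial on $[-\sqrt k,\sqrt k]$, we can choose $g$, depending only on $k$ and $p$, so that

$$\|(f(A)-p(A))\mathbf e_i\|^2=\int(f-p)^2\,d\nu^{(i)}\le k^{-4}\qquad\text{for all }i\in I.$$

Let $W_0$ be the submatrix of $f(A)/c_1$ with rows in $I$ and columns indexed by the products. Then $\|W_0\|\le1/c_1$. Its entries on arcs are within $k^{-2}/c_1$ of one. Its other entries correspond to distances of at least three, so they are $O(1/k)$. In particular, they have absolute value at most one when $k$ is large.

Obtain $W$ from $W_0$ by setting the entries on arcs equal to one. At most $k$ entries change in each row and column, so $\|W-W_0\|\le1/(kc_1)$. Therefore

$$\|W\|^2\le\rho:=\frac{(1+1/k)^2}{c_1^2}=(1+o(1))\frac k{J^2}.$$

Lemma 2 applies with $t=(1-o(1))\ln(1+v^2)/\rho$, since then $t^3\rho^2=O(1/k)$. Letting $n\to\infty$ gives

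$$\liminf_nL(G_n)\ge(1-o(1))\Big(\frac8{3\pi}-\delta\Big)^2\,\frac{\ln(1+v^2)}k.$$

The error term depends only on $k$, $p$ and $v$. Since $\delta$ was arbitrary, the theorem follows. Q.E.D.
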